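# Weak Factors in Time-Varying Matrix Factor Models: Exact Minimax Risk and Optimal Estimation from One Strong Episode

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately a matrix factor model with time-varying loadings can be estimated when each observation carries a signal of bounded energy. The noise is i.i.d. Gaussian and the factors have a stable second-moment matrix. The loadings may be deterministic and smooth, and they decorrelate according to a positive autocorrelation function with a polynomial lower bound on its spectrum. The dimensions and the sample size grow proportionally, and then the number of correlation times in the sample grows. Outside a countable set of factor strengths, we obtain the exact asymptotic minimax risk for the signal. There is a sharp threshold below which neither the signal nor the loading spaces can be estimated in the worst case. Low-degree polynomial estimators fail at every bounded strength. Suppose, however, that the factors are strong during a vanishing fraction of the sample. Then a polynomial-time estimator comes arbitrarily close to the minimax risks for the signal and both loading spaces. This holds on every stretch whose dates are joined to the strong episode by dates of no smaller strength.

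## 1 Introduction

Trade flows, traffic counts and panels of firm characteristics arrive as sequences of matrices. Matrix factor models describe them through a few row and column loadings (Wang, Liu and Chen, 2019; Chen and Fan, 2023). Over long samples these loadings move. Extending the vector model of Su and Wang (2017), Chen, Chen, Bolivar and Chen (2024) let them vary smoothly and estimate them by local principal component analysis (PCA).

Their theory requires pervasive factors at every date. In their trade data, however, the signal is relatively weak in the early years and strong in the late years, so they use the late years to label and rotate the factors. This raises two questions. How weak can the factors be before moving loadings become impossible to estimate? Can a strong period help to estimate loadings at distant dates, where they are entirely different?

With constant loadings, weak factors lead to tensor PCA (Richard and Montanari, 2014). Zhang and Xia (2018) and Han, Chen, Yang and Zhang (2024) give rates and conditional computational lower bounds. When all dimensions are of order $p$, a bounded signal energy per date is statistically sufficient for nontrivial estimation, while known polynomial-time methods need energy of order $\sqrt p$. Exact limits for random tensors with constant loadings were found by Lesieur et al. (2017), Barbier, Macris and Miolane (2017) and Chen, Mourrat and Xia (2022). Those results do not supply efficient estimators. Ghasemian et al. (2016) study detectability in a dynamic block model, which has no unknown factor process.

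In this paper, we answer both questions under Gaussian noise, proportional dimensions and stationary decorrelation of the loadings. A variational formula gives the minimax risk for the signal, with its exact constant, for any fixed numbers of factors and any positive definite factor second-moment matrix. A short strong episode leaves this risk unchanged, but it changes what we can compute. Starting from local PCA in the episode, we construct a polynomial-time estimator that is asymptotically minimax for the signal and both loading spaces, provided the strength does not dip on the way. The loadings need not be random or Markov, and the estimator does not use their autocorrelation.

The mechanism is threshold saturation, known from spatially coupled codes (Kudekar, Richardson and Urbanke, 2011). In that literature the coupling is designed. Here the drift of the loadings supplies it, and we prove saturation for the resulting nonlocal, matrix-valued recursion.

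Several tools are borrowed. The estimator is a blockwise version of the maximal tensor Krylov recursion of Savas and Eldén (2013). Its analysis uses Gaussian conditioning and orthogonalization (Bayati and Montanari, 2011; Bolthausen, 2014; Montanari and Wu, 2024). Compactly supported subsolutions come from reaction–diffusion theory (Aronson and Weinberger, 1978). Deriving a lower bound by integrating the error of an algorithm follows Méasson, Montanari and Urbanke (2008) and Barbier et al. (2016).

Section 2 gives the model, Section 3 the estimator and Section 4 the theory. Section 5 works out an example and Section 6 concludes. Proofs are in the Appendix.

## 2 Matrix Factor Models with Time-Varying Loadings and Weak Factors

We observe $p\times q$ matrices

$$
Y_t=S_t+E_t,\qquad S_t=\sqrt{\frac{\lambda_t}{pq}}\,R_tF_tC_t^\top,\qquad t\in[T]. \tag{2.1}
$$

The factor matrix $F_t$ is $k\times r$, with $k,r$ fixed and known. Pervasive factors correspond to $\lambda_t=pq$. We consider instead $\lambda_t=\lambda(t/T)$ for a fixed continuous function $\lambda:[0,1]\to[0,\infty)$.

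Write $T=Lm$ for integers $L,m$, and put $\tau_t=t/m$. The loadings change appreciably over $m$ dates, so the sample contains $L$ correlation times. We first let

$$
p\to\infty,\qquad m/p\to a_R\in(0,\infty),\qquad m/q\to a_C\in(0,\infty),
$$

and then let $L\to\infty$.

A **strong episode at $\xi_0\in[0,1]$** is a known interval $J\subset[0,L]$ with integer endpoints such that $L\xi_0\in J$, $|J|\to\infty$ and $|J|/L\to0$. For $\tau_t\in J$, the strength $\lambda(t/T)$ is replaced by values satisfying

$$
\lambda^*\le\lambda_t\le \mathrm{const}\cdot\lambda^*,\qquad \lambda^*\ge\sqrt p\,\log p .
$$

Risks are computed over a compact interval $\mathcal I\subset[0,1]$, which excludes $\xi_0$ if there is an episode. Let $P_A$ denote the orthogonal projection onto a subspace or column space $A$. For estimators $\hat S_t$ and rank-$k$ projections $\hat P_{R,t}$, define

$$
\mathrm{Risk}_S=\frac1T\sum_{t/T\in\mathcal I}\mathbb E\|\hat S_t-S_t\|_F^2,\qquad
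\mathrm{Risk}_R=\frac1{2T}\sum_{t/T\in\mathcal I}\mathbb E\|\hat P_{R,t}-P_{R_t}\|_F^2 .
$$

Define $\mathrm{Risk}_C$ in the same way. The row loss is the sum of the squared sines of the principal angles, so it is at most $k$.

## 3 Estimation

The estimator has four tuning constants: a block length $\delta$ with $1/\delta$ an integer, a number of rounds $j$, a weight $M$ and a splitting level $\eta$. Divide $(0,L]$ into blocks $B$ of length $\delta$, and write $t\in B$ when $\tau_t\in B$. Below, $N_B$ and $N_t$ are independent simulated standard Gaussian matrices.

**Step 1 (local PCA in the episode).** For each $B\subset J$, sum $Y_tY_t^\top$ over the first $\lceil m/\log m\rceil$ dates of $B$. Let $\hat R_B$ be $\sqrt p$ times the leading $k$ eigenvectors. Let $U^0\subset\mathbb R^p$ be spanned by the columns of all the matrices $\sqrt{M\delta}\,\hat R_B+N_B$. Construct $V^0\subset\mathbb R^q$ likewise.

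**Step 2 (splitting).** Outside the episode, put

$$
Y_t'=\frac{Y_t+\sqrt\eta\,N_t}{\sqrt{1+\eta}},\qquad Y_t''=Y_t-\frac{N_t}{\sqrt\eta}.
$$

These two samples have independent noises.

**Step 3 (growing subspaces).** With $B$ ranging over the blocks outside $J$, define for $i\ge0$

$$
\begin{aligned}
W_B^i&=\operatorname{span}\{(u^\top Y_t'v)_{t\in B}:u\in U^i,\ v\in V^i\},\\
U^{i+1}&=U^0+\sum_B\operatorname{span}\Big\{\sum_{t\in B}w_tY_t'v:\ v\in V^i,\ w\in W_B^i\Big\},\\
V^{i+1}&=V^0+\sum_B\operatorname{span}\Big\{\sum_{t\in B}w_tY_t'^{\top}u:\ u\in U^i,\ w\in W_B^i\Big\}.
\end{aligned}
$$

These spaces increase with $i$.

**Step 4 (projection and local PCA).** Regard $(Y_t'')_{t\in B}$ as a three-way array, and set

$$
(\hat S_t)_{t\in B}=\Pi_B(Y_t'')_{t\in B},\qquad \Pi_B=P_{U^j}\otimes P_{V^j}\otimes P_{W_B^j}.
$$

For $t\in B$, let $\hat P_{R,t}$ project onto $k$ leading eigenvectors of $\sum_{s\in B}\hat S_s\hat S_s^\top$, chosen inside $U^j$. Define $\hat P_{C,t}$ likewise.

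The dimensions of the subspaces are bounded independently of $p$. For fixed $L$ and tuning constants, the running time is therefore polynomial in $p$, and Step 3 costs $O(pqT)$.

## 4 Theory

The index $\nu$ stands for $R$ or $C$.

**Assumption 1 (Noise).** The entries of the $E_t$ are i.i.d. $N(0,1)$ and independent of the loadings and factors.

**Assumption 2 (Factors).** For a positive definite $kr\times kr$ matrix $\Sigma$,

$$
\max_{t\le T}\Big\|\frac1T\sum_{s\le t}\big(\operatorname{vec}F_s\operatorname{vec}F_s^\top-\Sigma\big)\Big\|=o_P(1/\log T).
$$

Also, $(Tpq)^{-1}\sum_t\|R_tF_tC_t^\top\|_F^2$ is uniformly integrable.

**Assumption 3 (Loadings).** Uniformly in $s,t\in[T]$, in probability,

$$
p^{-1}R_s^\top R_t-\rho_R(\tau_s-\tau_t)I_k\to0,\qquad q^{-1}C_s^\top C_t-\rho_C(\tau_s-\tau_t)I_r\to0 .
$$

Each $\rho_\nu$ is a positive, continuous, integrable correlation function. Its Fourier transform satisfies $f_\nu(\omega)\ge c(1+\omega^2)^{-c'}$ for some $c,c'>0$.

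Assumption 2 permits correlated factors, unequal strengths, nonzero means and serial dependence. Assumption 3 covers every Matérn correlation function. It holds, for example, for almost every realization of the bounded smooth loadings $\sqrt2\cos(\omega_{il}\tau_t+\vartheta_{il})$, with independent frequencies of density $f_\nu/2\pi$ and uniform phases.

Fix $\rho_\nu$, $a_\nu$, $\Sigma$ and $\lambda(\cdot)$. A *model* is any family of laws satisfying Assumptions 1–3. In the *Gaussian model*, the vectors $\operatorname{vec}F_t$ are i.i.d. $N(0,\Sigma)$, and the loading entries are centered stationary Gaussian processes with correlations $\rho_\nu$, all independent. We call a risk *minimax* if it can be approached by the same estimators in every model and cannot be improved in the Gaussian model.

To state the risks, define

$$
\chi_\nu(s)=\frac1{2\pi}\int\frac{s f_\nu(\omega)^2}{1+sf_\nu(\omega)}\,d\omega,\qquad
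\psi_\nu^*(x)=\int_0^x\chi_\nu^{-1}(y)\,dy,\qquad g(y)=y-\log(1+y).
$$

The function $\chi_\nu$ increases from $0$ to $1$. Scalar functions act on symmetric matrices through their eigenvalues. For pairs $x=(x_R,x_C)$ with $0\preceq x_R\preceq I_k$ and $0\preceq x_C\preceq I_r$, put

$$
\begin{gathered}
\Gamma_\lambda(x)=\lambda\Sigma^{1/2}(x_C\otimes x_R)\Sigma^{1/2},\qquad H_\lambda(x)=\operatorname{tr}g(\Gamma_\lambda(x)),\\
\Phi_\lambda(x)=H_\lambda(x)-\sum_\nu a_\nu^{-1}\operatorname{tr}\psi^*_\nu(x_\nu),\qquad \phi(\lambda)=\max_x\Phi_\lambda(x).
\end{gathered}\tag{4.1}
$$

The function $\phi$ is convex. Let $\mathcal D$ be the countable set of positive $\lambda$ at which it is not differentiable, and let $\lambda_c=\sup\{\lambda:\phi(\lambda)=0\}$.

**Proposition 1.** *Let $\Sigma$ and $\rho_\nu$ be as in Assumptions 2 and 3. Then $0<\lambda_c<\infty$. For $\lambda\notin\mathcal D$, the function $\Phi_\lambda$ has a unique maximizer $x(\lambda)$. It is zero if $\lambda<\lambda_c$. If $\lambda>\lambda_c$, both components have Frobenius norm at least $c/\lambda$, for a constant $c>0$.*

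For $\lambda\notin\mathcal D$, define

$$
\mathcal R_S(\lambda)=\lambda\{\operatorname{tr}\Sigma-\phi'(\lambda)\},\qquad
\mathcal R_R(\lambda)=k-\operatorname{tr}x_R(\lambda),\qquad
\mathcal R_C(\lambda)=r-\operatorname{tr}x_C(\lambda).
$$

**Assumption 4 (Strength).** $\lambda(\xi)\notin\mathcal D$ for almost every $\xi\in\mathcal I$.

This holds for every strictly monotone strength function and for all but countably many constant ones.

**Theorem 1.** *Suppose Assumptions 1–4 hold. In the Gaussian model, with or without a strong episode, all estimators satisfy*

$$
\liminf_{L\to\infty}\liminf_{p\to\infty}\mathrm{Risk}_\star\ \ge\ \int_{\mathcal I}\mathcal R_\star(\lambda(\xi))\,d\xi,\qquad \star\in\{S,R,C\}.
$$

Below $\lambda_c$, therefore, no signal estimator improves on zero, and no loading space estimator improves on a random subspace. The next theorem is our main result.

**Theorem 2.** *Suppose Assumptions 1–4 hold and there is a strong episode at $\xi_0$. Suppose also that*

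$$
\lambda(\xi')\ge\lambda(\xi)\quad\text{whenever }\xi\in\mathcal I\text{ and }\xi'\text{ lies between }\xi\text{ and }\xi_0. \tag{4.2}
$$

*For every $\varepsilon>0$ and all sufficiently large $L$, there are tuning constants, independent of $p$ and of the model, for which the estimator of Section 3 satisfies, in every model,*

$$
\limsup_{p\to\infty}\mathrm{Risk}_\star\ \le\ \int_{\mathcal I}\mathcal R_\star(\lambda(\xi))\,d\xi+\varepsilon,\qquad \star\in\{S,R,C\}.
$$

Condition (4.2) holds for constant strength, and for strength that grows toward a strong final period. The tuning constants need only be extreme enough: $M$ large, $\eta$ small, $j$ large and then $\delta$ small. Apart from this, the estimator does not use $\rho_\nu$, $\Sigma$ or $\lambda(\cdot)$.

The last theorem shows what the episode contributes.

**Theorem 3.** *Suppose Assumptions 1–3 hold and there is no strong episode.*

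*(i) Suppose Assumption 4 holds. For every $\varepsilon>0$ and all sufficiently large $L$, an exponential-time estimator satisfies the bound of Theorem 2 for $\star=S$ in every model. Condition (4.2) is not needed.*

*(ii) In the Gaussian model, fix $L$ and $\varepsilon>0$, and allow any strengths $\lambda_t\le p^{1/2-\varepsilon}$. If the entries of $\hat S_t$ are polynomials in the data of degree at most $p^{\varepsilon/11}$, then*

$$
\mathbb E\|\hat S_t-S_t\|_F^2\ge(1-o(1))\,\mathbb E\|S_t\|_F^2 .
$$

By Theorem 1 and part (i), the minimax signal risk is the same with and without the episode. Part (ii) is a standard low-degree calculation. It is evidence that efficient estimation needs the episode, though not a proof against all polynomial-time algorithms.

## 5 An Example

Let $\Sigma=I$, $\rho_R(\tau)=\rho_C(\tau)=e^{-|\tau|}$ and $ra_R=ka_C=1$. Then $\chi_\nu(s)=1-(1+2s)^{-1/2}$. In terms of eigenvalues, (4.1) is a sum of $kr$ copies of one scalar function, so

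$$
\phi(\lambda)=kr\max_{0\le x,y<1}\Big\{\lambda xy-\log(1+\lambda xy)-\frac{x^2}{2(1-x)}-\frac{y^2}{2(1-y)}\Big\}.
$$

Numerically, $\lambda_c\approx5.42$. At this strength, the best attainable mean squared cosine between the estimated and true loading spaces jumps from $0$ to about $0.52$.

The first-order conditions already have the solution $x=y=0.4$ at $\lambda=5$. A self-consistent level of accuracy can thus exist at a strength where, by Theorem 1, no estimator can sustain it over a long sample.

## 6 Conclusion

Under Assumptions 1–4 and the limits of Section 2, weak time-varying matrix factor models have an exact minimax signal risk and a discontinuous estimation threshold. Under (4.2), one strong episode brings the minimax risks for the signal and the loading spaces within reach in polynomial time. Distant observations can therefore be computationally useful even when they do not lower the minimax risk.

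We do not treat correlated noise, or loading columns with different autocorrelations. We do not establish polynomial-time optimality beyond a dip in strength. The subspace dimensions grow very quickly with $j$, so the estimator establishes what is achievable and would need compression for practical use.

## Appendix: Proofs

### A.1 Preliminaries

Pairs of matrices are ordered componentwise by $\preceq$. They carry the inner product $s\cdot x=\sum_\nu a_\nu^{-1}\operatorname{tr}(s_\nu x_\nu)$. Maps such as $\chi$ act on pairs componentwise. With $\Gamma=\Gamma_\lambda(x)$, put

$$
Z_\lambda(x)=\Sigma^{1/2}\Gamma(I+\Gamma)^{-1}\Sigma^{1/2},\qquad
\dot H_\lambda(x)=\partial_\lambda H_\lambda(x)=\operatorname{tr}\{Z_\lambda(x)(x_C\otimes x_R)\}.
$$

Define a bilinear map by $(\operatorname{vec}D\operatorname{vec}D'^\top)\bullet y=DyD'^\top$. Let $h_\lambda$ be the gradient of $H_\lambda$ for the inner product above. Its row component is $a_R\lambda Z_\lambda(x)\bullet x_C$, and its column component is analogous.

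The map $\Gamma\mapsto\Gamma(I+\Gamma)^{-1}$ is operator monotone. Hence $Z$, $\dot H$ and $h$ are nonnegative and increasing in $(\lambda,x)$. Integrating along a segment gives

$$
H_\lambda(x')-H_\lambda(x)\ge h_\lambda(x)\cdot(x'-x)\qquad\text{if }x'\preceq x. \tag{A.1}
$$

We also have

$$
x\preceq y\ \text{ and }\ \dot H_\lambda(x)=\dot H_\lambda(y)>0\quad\Longrightarrow\quad x=y. \tag{A.2}
$$

Indeed, $\lambda\dot H_\lambda=\operatorname{tr}\Gamma^2(I+\Gamma)^{-1}$ is strictly increasing in $\Gamma$. So $x_C\otimes x_R=y_C\otimes y_R\ne0$, and taking traces gives $x=y$.

For $\theta=(\lambda,\mu_R,\mu_C)\in[0,\infty)^3$, write

$$
\mu=(\mu_RI_k,\mu_CI_r),\qquad \Phi_\theta(x)=\Phi_\lambda(x)+\mu\cdot x,\qquad \phi(\theta)=\max\Phi_\theta .
$$

By compactness and upper semicontinuity, maximizers exist, and limits of maximizers along $\theta_n\to\theta$ are maximizers. The function $\phi$ is convex. Where one of its partial derivatives exists, it equals the corresponding partial derivative of $\Phi_\theta$ at every maximizer.

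Every maximizer satisfies

$$
x=\chi(\mu+h_\lambda(x)). \tag{A.3}
$$

To see this, note that its eigenvalues are below one, since $\chi_\nu^{-1}$ diverges at one. The gradient $\Delta=\mu+h_\lambda(x)-\chi^{-1}(x)$ therefore satisfies $\Delta_\nu\preceq0$ and $\Delta_\nu x_\nu=0$. Its quadratic form is nonnegative on $\ker x_\nu$, so $\Delta=0$.

We now define the operator that couples different dates, treating rows and omitting $\nu$. Let $\kappa\in L^2(\mathbb R)$ have Fourier transform $\sqrt f$. Define isometries $e_\tau:\mathbb R^k\to L^2(\mathbb R;\mathbb R^k)$ by $e_\tau v=\kappa(\cdot-\tau)v$. Then $e_\tau^*e_{\tau'}=\rho(\tau-\tau')I_k$, and $e_\tau$ is uniformly continuous in $\tau$.

For a bounded, compactly supported function $s(\tau)\succeq0$, put

$$
A[s]=\int e_\tau s(\tau)e_\tau^*\,d\tau,\qquad X[s](\tau)=e_\tau^*A[s](I+A[s])^{-1}e_\tau,\qquad \Psi[s]=\operatorname{tr}g(A[s]).
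$$

Let $\psi(s)=\int_0^s\chi$, so that $\psi(s)+\psi^*(\chi(s))=s\chi(s)$.

**Lemma 1.**

*(a) $X$ is increasing, commutes with translations, and is continuous from $L^1$ to the uniform norm. The function $X[s](\tau)$ is continuous in $\tau$, and its null space does not depend on $\tau$.*

*(b) For a constant matrix $\sigma\succeq0$, $X[\sigma1_{[-\ell,\ell]}](0)\uparrow\chi(\sigma)$ as $\ell\to\infty$.*

*(c) $\Psi$ is convex with gradient $X$, and $\Psi[s]\le\int\operatorname{tr}\psi(s(\tau))\,d\tau$.*

*(d) The projection of $\kappa$ onto the closed span of $\{\kappa(\cdot-\tau):|\tau|\ge\ell\}$ tends to zero as $\ell\to\infty$.*

*Proof.* (a) The first claims follow from operator monotonicity and the resolvent identity. A vector $v$ is in the null space exactly when

$$
\int\rho(\tau-\tau')^2\,v^\top s(\tau')v\,d\tau'=0.
$$

Since $\rho>0$, this condition does not involve $\tau$.

(b) By Plancherel's theorem, $A[\sigma1_{[-\ell,\ell]}]$ increases strongly to the Fourier multiplier $f\sigma$.

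(c) Convexity and the gradient follow from $\Psi=\operatorname{tr}A-\log\det(I+A)$. Let $s\wedge y$ be $s$ with its eigenvalues truncated at $y$. By (a) and (b), $X[s\wedge y]\preceq\chi(y)I$. Therefore

$$
\Psi[s]=\int_0^\infty\!\!\int\operatorname{tr}\big(1\{s>y\}X[s\wedge y]\big)\,d\tau\,dy
\le\int_0^\infty\!\!\int\chi(y)\operatorname{tr}1\{s>y\}\,d\tau\,dy=\int\operatorname{tr}\psi(s)\,d\tau .
$$

(d) For $\varphi\in C_c^\infty$, the function with Fourier transform $\hat\varphi/\sqrt f$ is in $L^2$. Its inner product with $\kappa(\cdot-\tau)$ is $\varphi(\tau)$, so it is orthogonal to the span for large $\ell$. Such functions are dense: if $\zeta$ is orthogonal to all of them, the tempered distribution $\hat\zeta/\sqrt f$ vanishes. The projections thus tend strongly to zero. ∎

For pairs, $X$ acts componentwise and $\Psi[s]=\sum_\nu a_\nu^{-1}\Psi_\nu[s_\nu]$.

### A.2 Propagation from the episode

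A *profile* consists of nonnegative functions $\Lambda(\tau)$, $\mu_R(\tau)$, $\mu_C(\tau)$ of bounded support. On each interval $(i,i+1]$, $\Lambda$ is uniformly continuous and the $\mu_\nu$ are constant. Consider the recursion

$$
s^0(\tau)=\mu(\tau),\qquad x^j=X[s^j],\qquad s^{j+1}(\tau)=\mu(\tau)+h_{\Lambda(\tau)}(x^j(\tau)). \tag{A.4}
$$

It increases to a fixed point $(s^\infty,x^\infty)$.

Call a maximizer *minimal* if no other maximizer lies below it. A maximizer of least total trace is minimal.

**Lemma 2.** *Let $x^*$ be a minimal maximizer of $\Phi_\theta$, where $\theta=(\lambda,\mu_R,\mu_C)$ and $\lambda>0$. For every $\varepsilon>0$ there is an integer $\ell$ with the following property. Suppose $J\subset\mathcal K$ are intervals, $|J|\ge\ell$, and for both $\nu$:*

- *$\mu_\nu(\tau)\ge\mu_\nu+a_\nu\lambda\operatorname{tr}\Sigma$ on $J$;*
- *$\mu_\nu(\tau)\ge\mu_\nu$ and $\Lambda(\tau)\ge\lambda_1$ on $\mathcal K\setminus J$, for some $\lambda_1>\lambda$.*

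*Then $x^\infty(\tau)\succeq x^*-\varepsilon I$ at every $\tau\in\mathcal K$ at distance at least $\ell$ from the ends of $\mathcal K$.*

*Proof.* **A compactly supported solution.** For $s$ supported in $[0,\ell]$, write $x=X[s]$ and define

$$
\mathcal Ts=1_{[0,\ell]}\{\mu+h_\lambda(x)\},\qquad
\mathcal L[s]=\Psi[s]+\int_0^\ell\{H_\lambda(x)+(\mu-s)\cdot x\}\,d\tau .
$$

Start from $b^0=\chi^{-1}(x^*)1_{[0,\ell]}$. Lemma 1 gives $X[b^0]\preceq x^*$, so $\mathcal Tb^0\preceq b^0$ by (A.3). The iterates decrease to a fixed point $b=\mathcal Tb$, and $y=X[b]\preceq x^*$.

The functional $\mathcal L$ does not decrease along these iterates. Indeed, if $s'=\mathcal Ts\preceq s$, then (A.1) and convexity give

$$
\mathcal L[s']-\mathcal L[s]\ge\Psi[s']-\Psi[s]-\int x\cdot(s'-s)\,d\tau\ge0 .
$$

Lemma 1(b) and the identity $\Psi[b^0]=\int_0^1\int b^0\cdot X[cb^0]\,d\tau\,dc$ give $\mathcal L[b^0]/\ell\to\phi(\theta)$. Hence $\mathcal L[b]\ge\ell\phi(\theta)-o(\ell)$.

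For an upper bound, take $\sigma=\chi^{-1}(y)1_{[0,\ell]}$. By Lemma 1(c),

$$
\Psi[b]-\int b\cdot y\ \le\ \Psi[\sigma]-\int\sigma\cdot y\ \le\ -\int_0^\ell\sum_\nu a_\nu^{-1}\operatorname{tr}\psi_\nu^*(y_\nu).
$$

Thus $\mathcal L[b]\le\int_0^\ell\Phi_\theta(y(\tau))\,d\tau$, and some $\tau_*\in[0,\ell]$ has $\Phi_\theta(y(\tau_*))\ge\phi(\theta)-o(1)$.

As $\ell\to\infty$, every limit point of $y(\tau_*)$ is a maximizer below $x^*$, and so equals $x^*$. Fix $\ell$ with $y(\tau_*)\succeq x^*-\varepsilon I$.

**Sliding.** Put $c=\sqrt{\lambda_1/\lambda}>1$. The components of $y$ are continuous and have constant null spaces. So there is $d>0$ such that $y(\tau)\succeq y(\tau')/c$ whenever $\tau'\in[0,\ell]$ and $|\tau-\tau'|\le d$. For such points,

$$
h_{\lambda_1}(y(\tau))\succeq h_{c^2\lambda}(y(\tau')/c)=c\,h_\lambda(y(\tau'))\succeq h_\lambda(y(\tau')). \tag{A.5}
$$

Write $b_z=b(\cdot-z)$. On $J$, the function $s^\infty$ dominates every $b_z$, because $b_\nu\preceq(\mu_\nu+a_\nu\lambda\operatorname{tr}\Sigma)I$. In particular, $s^\infty\succeq b_z$ when $[z,z+\ell]\subset J$.

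Suppose that $s^\infty\succeq b_z$, that $|z'-z|\le d$, and that $[z',z'+\ell]\subset\mathcal K$. On $[z',z'+\ell]\setminus J$, (A.5) gives

$$
s^\infty(\tau)\succeq\mu+h_{\lambda_1}(y(\tau-z))\succeq\mu+h_\lambda(y(\tau-z'))=b_{z'}(\tau).
$$

By finitely many such moves, $s^\infty\succeq b_z$ whenever $[z,z+\ell]\subset\mathcal K$. Taking $z=\tau-\tau_*$ gives $x^\infty(\tau)\succeq y(\tau_*)$. ∎

### A.3 Accuracy of the subspaces

Fix a profile. Run Step 3 on a union of unit intervals, using observations $Y_t'$ of strength $\Lambda(\tau_t)$, with $\Lambda=0$ elsewhere.

Let $U^0$ be spanned by one *starting matrix* for each block on which $\mu_R>0$:

$$
\sqrt{\mu_R\delta}\,\bar R_B+N_B+o_P(\sqrt p). \tag{A.6}
$$

Here $\bar R_B$ is either the first loading matrix of the block or the block average. The $N_B$ are standard Gaussian, independent of each other and of the signal. Make the same assumption for $V^0$. The signal and the starting matrices, including the $N_B$, are jointly independent of the noise in $Y'$.

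Let $n\sim\delta m$ be the number of dates in a block. Let $\mathbf F_B$ have rows $\operatorname{vec}F_t^\top$, $t\in B$. We write $o_\delta(1)$ for a term bounded, with probability tending to one as $p\to\infty$, by a constant that vanishes as $\delta\to0$. This constant is uniform over dates and does not depend on the model.

**Lemma 3.** *Fix $j$. For $t\in B$ and $x=x^j(\tau_t)$,*

$$
p^{-1}R_t^\top P_{U^j}R_t=x_R+o_\delta(1),\qquad q^{-1}C_t^\top P_{V^j}C_t=x_C+o_\delta(1).
$$

*If $B$ is used in Step 3, then also*

$$
n^{-1}\mathbf F_B^\top P_{W_B^j}\mathbf F_B=Z_{\Lambda(\tau_t)}(x)+o_\delta(1).
$$

*Moreover, $U^j$ has an orthonormal basis, computable from $Y'$ and the starting matrices, for which $R_t^\top u/\sqrt p$ has a nonrandom limit uniformly in $t$. The same holds for $V^j$.*

*Proof.* **Each new vector carries independent noise.** Build orthonormal bases one vector at a time. A row step chooses a block and a pair of basis vectors $(v,w)$ not yet used in a row step. It orthogonalizes $\sum_tw_tY_t'v$ against the current row space $U$. Column and time steps are analogous. By bilinearity, using all available pairs in each round produces the spaces of Step 3.

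A row step depends on the noise of its block only through the projection onto $U^\perp\otimes v\otimes w$. This subspace is orthogonal to those of earlier row steps, whose pairs $(v,w)$ were different. It is orthogonal to those of earlier column and time steps, whose row vectors lie in $U$. The same reasoning applies to column and time steps.

Each of these subspaces is determined by the past. Successive Gaussian conditioning shows that the new noise projection is standard Gaussian, given the signal and the past. Complete it with independent noise along $U$. The step then has the same effect as adjoining

$$
\text{(signal part of the contraction)}+\gamma,
$$

where $\gamma$ is a standard Gaussian vector independent of the signal and the past.

**The limit $p\to\infty$.** We claim that every basis vector has a nonrandom limit, as follows. Uniformly in $t$, and for every piecewise continuous $\zeta$,

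$$
\frac{R_t^\top u}{\sqrt p}-\alpha_u(\tau_t)\to0,\qquad
\frac{C_t^\top v}{\sqrt q}-\beta_v(\tau_t)\to0,\qquad
\frac1{\sqrt n}\sum_{t\in B}w_t\zeta(\tau_t)F_t\to\frac1\delta\int_B\zeta D_w
$$

in probability, with continuous functions $\alpha_u,\beta_v,D_w$. We argue by induction over the steps.

Write $R(\tau)=R_{\lceil m\tau\rceil}$. By Assumption 3, $R(\tau)/\sqrt p$ is uniformly approximated by step functions on fixed fine grids. Also, $n^{-1/2}\sum_t|w_t|\|F_t\|=O_P(1)$. The signal part in a row step is therefore

$$
\int_BR(\tau)\varphi(\tau)\,d\tau+o_P(\sqrt p),\qquad \varphi=\sqrt{a_R\Lambda/\delta}\;D_w\beta_v .
$$

Associate with it the element $\int_Be_\tau\varphi(\tau)\,d\tau$ of $L^2(\mathbb R;\mathbb R^k)$. Associate with (A.6) the columns of $\sqrt{\mu_R\delta}\,\bar e_B$, where $\bar e_B$ is the corresponding first value or average of $e_\tau$. Let $\Theta$ be the operator whose columns are all these elements so far.

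Divide the adjoined vectors by $\sqrt p$. By Assumption 3 and Gaussian tail bounds, their Gram matrix tends to $I+\Theta^*\Theta$. Their inner products with $R(\tau)/\sqrt p$ tend uniformly to $e_\tau^*\Theta$. The limiting Gram matrix is invertible, so the Gram–Schmidt coefficients converge. This proves the claim for the new vector $u$, and gives

$$
Q_R(\tau,\tau'):=\sum_u\alpha_u(\tau)\alpha_u(\tau')^\top=e_\tau^*A(I+A)^{-1}e_{\tau'},\qquad A=\Theta\Theta^*. \tag{A.7}
$$

Column steps are identical and define $Q_C$.

In a time step, the signal part is, up to $o_P(\sqrt n)$, the vector with entries

$$
\varphi(\tau_t)^\top\Sigma^{-1/2}\operatorname{vec}F_t,\qquad \varphi=\sqrt\Lambda\,\Sigma^{1/2}(\beta_v\otimes\alpha_u).
$$

By Assumption 2, the same Gram matrix argument applies in $L^2(B,d\tau/\delta;\mathbb R^{kr})$. This completes the induction.

After round $i$, let $\mathcal G$ be the integral operator on this space with kernel

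$$
\sqrt{\Lambda(\tau)\Lambda(\tau')}\;\Sigma^{1/2}(Q_C^i\otimes Q_R^i)(\tau,\tau')\Sigma^{1/2}.
$$

The Gram matrix argument shows that $Q_F^i(\tau,\tau')=\sum_w\operatorname{vec}D_w(\tau)\operatorname{vec}D_w(\tau')^\top$ is the kernel of $\Sigma^{1/2}\mathcal G(I+\mathcal G)^{-1}\Sigma^{1/2}$. Summing over all pairs $(v,w)$, the operator in (A.7) for $U^{i+1}$ is

$$
A^{i+1}=\sum_B\mu_R\delta\,\bar e_B\bar e_B^*+\frac{a_R}\delta\sum_B\iint_{B\times B}\sqrt{\Lambda(\tau)\Lambda(\tau')}\;e_\tau(Q_F^i\bullet Q_C^i)(\tau,\tau')e_{\tau'}^*\,d\tau\,d\tau'. \tag{A.8}
$$

The operator $A^0$ is the first sum alone.

**The limit $\delta\to0$.** We show by induction that $A^i\to A[s_R^i]$ in norm, and likewise for columns. For $i=0$ this follows from the uniform continuity of $e_\tau$.

Given the claim for $i$, (A.7) yields $Q_\nu^i(\tau,\tau')-x_\nu^i(\tau)\to0$, uniformly for $\tau,\tau'$ in a common block. The kernel of $\mathcal G$ is then uniformly close to the constant $\Gamma_\Lambda(x^i)$ on each block. The identity

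$$
\mathcal G(I+\mathcal G)^{-1}=\mathcal G-\mathcal G(I+\mathcal G)^{-1}\mathcal G
$$

shows that $Q_F^i$ is uniformly close to $Z_\Lambda(x^i)$. Substituting in (A.8) gives the claim for $i+1$.

Finally, the three matrices in the lemma have the limits $Q_R^j(\tau_t,\tau_t)$, $Q_C^j(\tau_t,\tau_t)$ and $\delta^{-2}\iint_{B\times B}Q_F^j$. ∎

**Lemma 4.** *In the setting of Lemma 3, let $Y',Y''$ come from Step 2, so that $\Lambda(\tau_t)=\lambda_t/(1+\eta)$. Suppose the starting matrices are independent of both noises. For $t\in B$ and $x=x^j(\tau_t)$, Step 4 gives*

$$
\frac1n\sum_{s\in B}\|\hat S_s-S_s\|_F^2=\lambda_t\{\operatorname{tr}\Sigma-\dot H_{\Lambda(\tau_t)}(x)\}+o_\delta(1).
$$

*Wherever $\dot H_{\Lambda(\tau_t)}(x)$ is bounded away from zero, the row and column losses are $k-\operatorname{tr}x_R+o_\delta(1)$ and $r-\operatorname{tr}x_C+o_\delta(1)$.*

*Proof.* Let $S^\circ$ be the signal array on $B$ with the loadings and strength frozen at date $t$. Then $\|S-S^\circ\|^2=n\,o_\delta(1)$. The projection $\Pi_B$ has bounded rank and is independent of the noise in $Y''$. Hence $\|\hat S-\Pi_BS^\circ\|^2=n\,o_\delta(1)$.

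Write $Z=Z_{\Lambda(\tau_t)}(x)$. By Lemma 3 and Assumptions 2 and 3,

$$
n^{-1}\|\Pi_BS^\circ\|^2=\lambda_t\operatorname{tr}\{Z(x_C\otimes x_R)\}+o_\delta(1),\qquad n^{-1}\|S^\circ\|^2=\lambda_t\operatorname{tr}\Sigma+o_P(1).
$$

The first claim follows by Pythagoras' theorem.

The row unfolding of $\Pi_BS^\circ$ has rank at most $k$. By the Eckart–Young theorem,

$$
\|(I-\hat P_{R,t})\Pi_BS^\circ\|\le2\|\hat S-\Pi_BS^\circ\|.
$$

Put $\Delta=R_t^\top(P_{U^j}-\hat P_{R,t})R_t/p$, so that $0\preceq\Delta\preceq x_R+o_\delta(1)I$. The last display gives $\operatorname{tr}\{Z(x_C\otimes\Delta)\}=o_\delta(1)$.

On the stated set, $\Lambda$ and $\|x_C\|_F$ are bounded below, and $Z\succeq c\,\Sigma(x_C\otimes x_R)\Sigma$ for some $c>0$. Therefore

$$
\|\Sigma^{1/2}(x_C\otimes\Delta)\Sigma^{1/2}\|_F^2=o_\delta(1),
$$

and so $\Delta=o_\delta(1)$. The row loss equals $k-\|\hat P_{R,t}R_t\|_F^2/p+o_P(1)$, which gives the claim. Columns are symmetric. ∎

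By uniform integrability, the time averages of these statements also hold in expectation.

### A.4 An information identity

We show that the error bounds just obtained leave no room for a better estimator.

Take the Gaussian model, with loadings defined at all integer dates. For $\theta=(\lambda,\mu_R,\mu_C)$, the *auxiliary experiment* reveals:

- the collection $\mathcal O$ of all loadings at dates outside $[T]$;
- the observations (2.1), with constant strength $\lambda$;
- $\tilde R_t=\sqrt{\mu_R/m}\,R_t+N_t^R$ and $\tilde C_t=\sqrt{\mu_C/m}\,C_t+N_t^C$ for $t\in[T]$, with independent standard Gaussian noises.

Let $\mathsf e_S,\mathsf e_R,\mathsf e_C$ be the minimum mean squared errors for $R_tF_tC_t^\top/\sqrt{pq}$, $R_t/\sqrt p$ and $C_t/\sqrt q$, averaged over $t\in[T]$. With $\mathrm{MI}$ denoting mutual information, put

$$
G(\theta)=\frac2T\,\mathrm{MI}(R,C,F;\,Y,\tilde R,\tilde C\mid\mathcal O),\qquad
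G^*(\theta)=\lambda\operatorname{tr}\Sigma+\frac{k\mu_R}{a_R}+\frac{r\mu_C}{a_C}-\phi(\theta).
$$

We use the identity of Guo, Shamai and Verdú (2005). For a square-integrable vector $\zeta$ and independent standard Gaussian $N$, the derivative in $s$ of $2\,\mathrm{MI}(\zeta;\sqrt s\,\zeta+N)$ is the minimum mean squared error for $\zeta$. Applied conditionally, it gives

$$
\partial_\lambda G=\mathsf e_S,\qquad \partial_{\mu_R}G=(p/m)\,\mathsf e_R,\qquad \partial_{\mu_C}G=(q/m)\,\mathsf e_C.
$$

These derivatives are bounded and nonincreasing in each parameter. Write $\overline\lim=\limsup_L\limsup_p$, and define $\underline\lim$ similarly.

**Lemma 5.** *For $\lambda>0$, $\overline\lim\,G(\theta)=\underline\lim\,G(\theta)=G^*(\theta)$. Consequently, in terms of right derivatives,*

$$
\underline\lim\,\mathsf e_S\ge\operatorname{tr}\Sigma-\partial_\lambda^+\phi(\theta),\qquad
\underline\lim\,\mathsf e_R\ge k-a_R\,\partial_{\mu_R}^+\phi(\theta). \tag{A.9}
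$$

*Proof.* **Upper bounds on the derivatives.** On $J=[-\ell,0]$, simulate starting matrices (A.6) of arbitrarily large weight from $\mathcal O$. On $(0,L]$, the sums $n^{-1/2}\sum_{t\in B}\tilde R_t$ are starting matrices of weight $\mu_R$, and likewise for columns.

Estimate the signal by Step 4. Estimate $R_t$ by $\sqrt p\sum_uu\,\alpha_u(\tau_t)^\top$, whose normalized squared error tends to $k-\operatorname{tr}Q_R^j(\tau_t,\tau_t)$. Treat $C_t$ likewise.

Take $0<\lambda'<\lambda/(1+\eta)$, and let $x$ be a minimal maximizer for $(\lambda',\mu_R,\mu_C)$. Lemmas 2–4 give

$$
\overline\lim\,\mathsf e_S\le\operatorname{tr}\Sigma-\dot H_{\lambda'}(x),\qquad
\overline\lim\,\mathsf e_R\le k-\operatorname{tr}x_R,\qquad
\overline\lim\,\mathsf e_C\le r-\operatorname{tr}x_C .
$$

Let $\eta\to0$ and $\lambda'\uparrow\lambda$ along a sequence on which $x$ converges. The limit maximizes $\Phi_\theta$. Thus, in each coordinate,

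$$
\overline\lim\,\partial G\le\partial G^*\quad\text{wherever }\partial G^*\text{ exists}. \tag{A.10}
$$

Integrate from the origin along coordinate segments, increasing $\lambda$ first. Since $G(0)=G^*(0)=0$, Fatou's lemma gives $\overline\lim\,G(\theta)\le G^*(\theta)$.

**A lower bound when the side information is strong.** Let $\theta_K=(\lambda,K,K)$. The chain rule and independence give

$$
\frac T2G(\theta_K)\ge\mathrm{MI}(R;\tilde R\mid\mathcal O)+\mathrm{MI}(C;\tilde C\mid\mathcal O)+\mathrm{MI}(F;Y\mid R,C).
$$

The last term is that of a linear Gaussian model. Multiplied by $2/T$, it tends to

$$
\log\det(I+\lambda\Sigma)=\lambda\operatorname{tr}\Sigma-H_\lambda(I,I).
$$

For the first term, consider one entry of $R_t$ over $t\in[T]$. Let $\Omega$ be its covariance matrix, and let $\Omega_0$ be the covariance of its conditional mean given $\mathcal O$. Twice its contribution is

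$$
\log\det\{I+K(\Omega-\Omega_0)/m\}\ge\log\det(I+K\Omega/m)-K\operatorname{tr}\Omega_0/m .
$$

Lemma 1(d) gives $\overline\lim\operatorname{tr}\Omega_0/T=0$. The Riemann sums for $A[K1_{[0,L]}]$ converge in trace norm. So, by the scalar case of Lemma 1(c),

$$
\log\det(I+K\Omega/m)\to KL-\Psi_R[K1_{[0,L]}]\ge L\{K-\psi_R(K)\}.
$$

There are $pk$ independent row entries and $qr$ column entries. Altogether,

$$
\underline\lim\,G(\theta_K)\ge\frac k{a_R}\{K-\psi_R(K)\}+\frac r{a_C}\{K-\psi_C(K)\}+\lambda\operatorname{tr}\Sigma-H_\lambda(I,I).
$$

Now bound $\phi(\theta_K)$ from below by evaluating $\Phi_{\theta_K}$ at $x^K=(\chi_R(K)I,\chi_C(K)I)$. This yields

$$
\underline\lim\,G(\theta_K)\ge G^*(\theta_K)-\varepsilon_K,\qquad \varepsilon_K=H_\lambda(I,I)-H_\lambda(x^K)\to0 .
$$

**Conclusion.** Integrating (A.10) from $\theta$ to $\theta_K$ gives

$$
\overline\lim\{G(\theta_K)-G(\theta)\}\le G^*(\theta_K)-G^*(\theta).
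$$

Hence $\underline\lim\,G(\theta)\ge G^*(\theta)-\varepsilon_K$, and we let $K\to\infty$. Finally, each derivative of $G$ dominates its forward difference quotients. This gives (A.9). ∎

### A.5 Proof of Proposition 1

We have $g(y)\le y^2/2$ and $\chi_\nu(s)\le s\|f_\nu\|_\infty$. Hence, for positive constants $c_1,c_2$,

$$
\Phi_\lambda(x)\le c_1\lambda^2\|x_R\|_F^2\|x_C\|_F^2-c_2\big(\|x_R\|_F^2+\|x_C\|_F^2\big).
$$

Since $\Phi_\lambda(0)=0$, a nonzero maximizer has both norms at least $c/\lambda$. In particular, $\lambda_c>0$. Evaluating at $(I/2,I/2)$ for large $\lambda$ shows that $\lambda_c<\infty$. For $\lambda>\lambda_c$, zero is not a maximizer.

The case $\lambda=0$ is immediate. For positive $\lambda\notin\mathcal D$, all maximizers have $\dot H_\lambda=\phi'(\lambda)$. If this value is zero, as it is below $\lambda_c$, then $H_\lambda=0$ at every maximizer, so the only maximizer is zero. Otherwise, every maximizer is minimal by (A.2).

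In the latter case, suppose $x\ne x'$ are both maximizers. By (A.2), every common upper bound $y$ of $x$ and $x'$ has $\dot H_\lambda(y)>\phi'(\lambda)$. By compactness, there are $\varepsilon,c_3>0$ such that

$$
y\succeq x-\varepsilon I\ \text{ and }\ y\succeq x'-\varepsilon I\quad\Longrightarrow\quad\dot H_\lambda(y)\ge\phi'(\lambda)+c_3 .
$$

In the auxiliary experiment at $(\lambda_1,0,0)$, with $\lambda_1>\lambda$ and $\eta$ small, apply Lemma 2 to both maximizers. Lemma 4 then gives

$$
\overline\lim\,\mathsf e_S\le\operatorname{tr}\Sigma-\phi'(\lambda)-c_3.
$$

This contradicts (A.9) as $\lambda_1\downarrow\lambda$. ∎

Uniqueness implies that $x(\lambda)$ and the three risks are continuous on the complement of $\mathcal D$.

### A.6 Proof of Theorem 1

First consider the auxiliary experiment at $(\lambda,0,0)$, for positive $\lambda\notin\mathcal D$. The signal bound is (A.9).

For rows, let $\hat P_t$ be any estimated rank-$k$ projections. Add side information of weight $\mu_R=\mu>0$, and put

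$$
R_B^\dagger=\sqrt{m/\mu}\;n^{-1}\sum_{t\in B}\tilde R_t .
$$

This is the block average of $R_t$ plus noise of variance $m/(\mu n)$ per entry. That noise is independent of $\hat P_t$, which has rank $k$. Therefore, for $t\in B$,

$$
p^{-1}\mathbb E\|R_t-\hat P_tR_B^\dagger\|_F^2\le p^{-1}\mathbb E\|(I-\hat P_t)R_t\|_F^2+o_\delta(1)+O\big((p\mu\delta)^{-1}\big).
$$

The first term on the right differs from the expected row loss by $o(1)$. Let $p\to\infty$ and then $\delta\to0$. By (A.9), the lower limit of the average row loss is at least

$$
k-a_R\,\partial_{\mu_R}^+\phi(\lambda,\mu,0).
$$

By convexity, this is at least $k-\operatorname{tr}x_R$ for any maximizer $x$ at $(\lambda,2\mu,0)$. As $\mu\to0$, these maximizers tend to $x(\lambda)$. This gives the bound $\mathcal R_R(\lambda)$. Columns are symmetric.

Now partition $\mathcal I$ into short intervals $\mathcal I_i$. Choose $\lambda_i\notin\mathcal D$ slightly above $\max_{\mathcal I_i}\lambda$. Trim $L\mathcal I_i$ to integer endpoints. For large $L$, it does not meet the episode.

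The auxiliary experiment on this interval, at strength $\lambda_i$, can simulate the whole sample. Outside observations are generated from $\mathcal O$ and independent factors and noise. Inside observations are obtained by rescaling and adding noise.

Its lower bounds therefore apply on $\mathcal I_i$, with the signal bound multiplied by $\min_{\mathcal I_i}\lambda$. Sum over $i$ and refine the partition. Assumption 4 and bounded convergence complete the proof. ∎

### A.7 Proof of Theorem 2

We first check that Step 1 gives (A.6). Let $n_0=\lceil m/\log m\rceil$, and let $t_0$ be the first date of $B\subset J$. Place the first $n_0$ matrices of $B$ side by side, writing the result as $\mathbf S+\mathbf E$.

By Assumptions 2 and 3, $\mathbf S$ is within $o_P(\sqrt{n_0\lambda^*})$ of a matrix with the column space of $R_{t_0}$. The $k$ nonzero singular values of that matrix are of order $\sqrt{n_0\lambda^*}$. Standard Gaussian bounds give

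$$
\|\mathbf E\mathbf E^\top-qn_0I\|=O_P(\sqrt{pqn_0}),\qquad \|\mathbf S\mathbf E^\top\|=O_P(\sqrt{pn_0\lambda^*}).
$$

Both are $o_P(n_0\lambda^*)$. By the Davis–Kahan theorem, $\hat R_BO_B=R_{t_0}+o_P(\sqrt p)$ for an orthogonal matrix $O_B$ independent of $N_B$. Multiplying a starting matrix by $O_B$ changes neither its span nor the law of its noise.

Lemmas 3 and 4 thus apply to the following profile:

- on $J$, $\mu_\nu=M$ and $\Lambda=0$;
- on $[0,L]\setminus J$, $\mu_\nu=0$ and $\Lambda(\tau)=\lambda(\tau/L)/(1+\eta)$.

Fix $M>\max(a_R,a_C)\operatorname{tr}\Sigma\,\max_\xi\lambda(\xi)$.

Take $\xi$ in the interior of $\mathcal I$ with $\lambda(\xi)\notin\mathcal D$. If $x(\lambda(\xi))=0$, the required bounds are $\lambda(\xi)\operatorname{tr}\Sigma$, $k$ and $r$. These hold by Lemma 4 and the bounds on the subspace losses.

Otherwise, take $\lambda'\in(0,\lambda(\xi))$ outside $\mathcal D$, and take $\eta$ with $\lambda(\xi)/(1+\eta)>\lambda'$. Given $\varepsilon'>0$, let $\ell$ come from Lemma 2 at $(\lambda',0,0)$. Let $\mathcal K$ be the smallest interval containing $J$ and $[L\xi-\ell,L\xi+\ell]$. By (4.2) and continuity, the hypotheses of Lemma 2 hold for large $L$. Hence

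$$
x^\infty(L\xi)\succeq x(\lambda')-\varepsilon'I .
$$

The right side can be made arbitrarily close to $x(\lambda(\xi))$, where $\dot H_{\lambda(\xi)}=\phi'(\lambda(\xi))>0$.

Since $x^j\uparrow x^\infty$, Lemma 4 and Fatou's lemma give

$$
\limsup_{\eta\to0}\limsup_{L\to\infty}\limsup_{j\to\infty}\limsup_{\delta\to0}\ \sup_{\text{models}}\ \limsup_{p\to\infty}\mathrm{Risk}_\star\le\int_{\mathcal I}\mathcal R_\star(\lambda(\xi))\,d\xi .
$$

This proves the theorem. ∎

### A.8 Proof of Theorem 3

**(i)** Partition $\mathcal I$ into short intervals, and use the zero estimator on any where $\lambda$ has a zero. On each other interval, choose a positive $\lambda'\notin\mathcal D$ slightly below the minimum of $\lambda$, and take $\eta$ small. By Assumption 4, it suffices to approach the loss $\lambda_t\{\operatorname{tr}\Sigma-\phi'(\lambda')\}$ on average there.

By Lemmas 2–4, starting matrices (A.6) of weight $M$ on the first $\ell$ time units would achieve this to any prescribed accuracy. Here $M$ and $\ell$ do not depend on $L$. We estimate the signal by zero on those units. It remains to find such matrices by search.

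Given the signal, the required matrices are jointly Gaussian with identity covariance. Their mean has squared norm $M\ell(kp+rq)(1+o_P(1))$. Under this law, their likelihood ratio $\mathsf L$ against pure noise is at most $e^{cp}$ with probability tending to one. The constant $c$ does not depend on $L$, $j$ or $\delta$.

Draw $\lceil e^{2cp}\rceil$ independent pure-noise candidates. For the analysis only, accept each with probability $\min(1,e^{-cp}\mathsf L)$. With probability tending to one, some candidate is accepted. The first accepted candidate $i_*$ has the required law up to $o(1)$ in total variation.

Run Step 3 from every candidate $i$, and let $\Pi^i$ be the direct sum of its block projections. Select the index $\hat\imath$ maximizing $\|\Pi^iY''\|$, and output $\Pi^{\hat\imath}Y''$.

Let $E''$ be the noise in $Y''$, and put $\Delta=\max_i\|\Pi^iE''\|$. The projections have bounded rank and are independent of $E''$. A chi-square union bound gives

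$$
\limsup_p\mathbb E\Delta^2/T=O\big(c/(\eta L)\big).
$$

Moreover, $\|\Pi^{\hat\imath}S\|\ge\|\Pi^{i_*}S\|-2\Delta$. Therefore

$$
\|\Pi^{\hat\imath}Y''-S\|^2\le\|S-\Pi^{i_*}S\|^2+4\Delta\|S\|+\Delta^2 .
$$

After taking expectations and dividing by $T$, the last two terms vanish as $L\to\infty$.

**(ii)** We use Theorem 2.2 of Schramm and Wein (2022). Suppose a random array is observed in independent standard Gaussian noise, and $\zeta$ is a scalar function of that array. A polynomial of degree $D$ can reduce the mean squared error below $\mathbb E\zeta^2$ by at most $\sum_{|\alpha|\le D}\mathrm{cum}_\alpha^2/\alpha!$. Here $\mathrm{cum}_\alpha$ is the joint cumulant of $\zeta$ and the array entries, repeated according to the multi-index $\alpha$.

The claim is trivial if $\lambda_t=0$. Otherwise, take $\zeta=(R_tF_tC_t^\top)_{il}$, which has variance $\operatorname{tr}\Sigma$. Put $\bar\lambda=p^{1/2-\varepsilon}$, and consider a cumulant with $d=|\alpha|+1$ arguments.

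The law is invariant under changing the sign of one row path of $R$, one row path of $C$, or one $F_s$. So the cumulant vanishes unless every row, column and date index occurs an even number of times. Thus $d$ is even, and there are at most $d^{3d}(pqT)^{d/2-1}$ contributing multi-indices.

By Gaussian hypercontractivity, each entry of $R_sF_sC_s^\top$ has $L^d$ norm $O(d^{3/2})$. The partition formula for cumulants then gives

$$
\mathrm{cum}_\alpha^2\le(c_4d^7)^d\,(\bar\lambda/pq)^{d-1}.
$$

The total reduction is at most

$$
\frac{\bar\lambda}{pq}\sum_{\substack{2\le d\le D+1\\ d\text{ even}}}(c_4d^{10})^2\Big(\frac{c_4^2d^{20}\bar\lambda^2T}{pq}\Big)^{d/2-1}.
$$

For $D\le p^{\varepsilon/11}$, the ratio in the last parentheses tends to zero uniformly in $d$. The reduction is therefore $O(\bar\lambda/pq)=o(1)$. Rescaling and summing over $(i,l)$ proves the claim. ∎
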